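# THE LESS KNOWN ARM CAN BE THE WRONG CHOICE WITH A FINITE HORIZON

Claude

*Autonomous unpublished manuscript*

With geometric discounting, a Bernoulli arm with a beta prior should never be pulled while another arm has the same expected reward and rests on fewer observations. Berry conjectured the same for two arms and a finite horizon. We show that with four or more arms the finite-horizon statement is false, for every sufficiently long horizon. The only optimal first pull may even be on an arm with fewer prior successes and more prior failures than another. The discounted result, by contrast, needs neither conjugate priors nor exponential families. Under a monotone likelihood ratio, unimodality of the likelihood is the exact condition for evidence which does not raise the mean never to raise the index. Berry's two-armed conjecture remains open.

*AMS subject classifications.* 62C10, 62L05, 90C40.

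*Key words and phrases.* Berry's conjecture, dominated arm, Gittins index, multiarmed bandit, target processes.

## 1. Introduction

A pull on an arm of a Bayesian bandit yields both a reward and information. If two arms promise the same immediate reward, it is natural to prefer the one about which less is known. This paper examines how far that principle is correct.

An arm produces observations which are independent and identically distributed given a parameter $\theta$, each with expected reward $h(\theta)$. Different arms are independent. The state of an arm is the current distribution $\Pi$ of $\theta$. For a discount factor $0<a<1$ and a stopping time $\tau\ge1$, put

$$
W_\tau(\theta)=E_\theta\sum_{t<\tau}a^t,\qquad
\nu(\Pi)=\sup_\tau\frac{\int hW_\tau\,d\Pi}{\int W_\tau\,d\Pi},\qquad
\nu^1(\Pi)=\int h\,d\Pi. \tag{1}
$$

Optimal policies pull an arm with the largest index $\nu$ [Gittins and Jones (1974)]. Gittins and Wang (1992) called $\nu-\nu^1$ the *learning component*. A Bernoulli arm is in state $(\alpha,n)$ if $\theta$ has the beta distribution with parameters $\alpha$ and $n-\alpha$. Their result for such arms is as follows.

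**THEOREM 1.** *If $\alpha/n\le\alpha'/n'$ and $n'\le n$, with at least one inequality strict, then $\nu(\alpha,n)<\nu(\alpha',n')$.*

Thus, however many arms there are, an arm which is dominated in this sense is never pulled. Edwards, Fearnhead and Glazebrook (2017) use the avoidance of dominated arms as a criterion for designing policies.

Gittins and Wang closed with the conjecture of Berry (1972) that the dominating arm is also optimal when there are two arms and the aim is to maximize the expected number of successes in $N$ pulls. Joshi (1975) published a proof, but Gittins and Wang, and later Yao (2006), treat the question as open. Berry did prove that, of two arms, one with more successes and fewer failures is optimal. Yu (2011) showed that replacing an arm by one which dominates it cannot lower the value of a bandit, for any number of arms and any discount sequence. That compares two problems, and does not say which arm to pull when both are present.

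Our main result (Section 2) is that with a finite horizon and at least four arms, all with beta priors, a dominated arm may be the unique optimal choice. This happens even when its prior is smaller in the likelihood ratio order. So neither Berry's conjecture nor his theorem extends to the multiarmed problem.

Section 3 returns to geometric discounting. Yu (2011) extended Theorem 1 to conjugate exponential families and to certain other Bernoulli and normal priors. Bayraktar and Wang (2026) compare posterior updates at matched states for exponential families with arbitrary priors. We give a necessary and sufficient condition for the index which applies to every family with a monotone likelihood ratio. We also treat target processes, for which Gittins and Wang could not interpret their result in terms of the learning component.

## 2. Bernoulli arms with a finite horizon

**THEOREM 2.** *There is an $N_0$ with the following property. For every horizon $N\ge N_0$ and every $k\ge4$ there are $k$ Bernoulli arms with beta priors, two of them in states $(\alpha,n)$ and $(\alpha',n')$ with*

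$$\alpha'/n'=\alpha/n,\qquad n'<n,$$

*such that the only optimal first pull is on the arm in state $(\alpha,n)$. The same is true with the displayed conditions replaced by $\alpha'>\alpha$, $n'<n$.*

Let $0<p<\lambda<1$ and $q=1-p$. We begin with four arms:

- a *standard arm* with known success probability $\lambda$;
- a *lottery arm* whose success probability is either 0 or 1;
- two *twins*, each in state $(pn,n)$ with $n$ large.

The plan is to make a twin which fails on its first pull worth a second try only up to a deadline. The lottery arm will be pulled only if the very first pull fails, and it uses up one unit of time. The twin which goes second is therefore slightly more likely to meet the deadline. When one twin is slightly improved, it pays to keep that twin for second place.

Subtract $\lambda$ from every reward, and suppose the outcomes on each arm are drawn in advance. The number $T$ of pulls which a policy gives to an arm is a randomized stopping time for that arm's outcomes. The arm contributes $E(\theta-\lambda)T$, which is its *gain* $E(\theta-\lambda)^+T$ less its *cost* $E(\lambda-\theta)^+T$.

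For large $n$ a twin is described by a one-sided testing problem of a classical kind [see Lorden (1977)]. Let $P$ and $Q$ be the laws of Bernoulli trials with success probabilities $p$ and $\lambda$, and put

$$\phi(g)=\sup_{\tau\ge0}\{gQ(\tau=\infty)-(\lambda-p)E_P\tau\}. \tag{2}$$

Let $\phi^1(g)$ be the supremum over $\tau\ge1$. We identify a randomized stopping time with the conditional probabilities of $\{\tau>t\}$ given the first $t$ outcomes. Under pointwise convergence these form a compact set, on which the objective is upper semicontinuous. The suprema are therefore attained. Also $\phi=\max(0,\phi^1)$ and

$$\phi^1(g)=-(\lambda-p)+p\,\phi(g\lambda/p)+q\,\phi(g(1-\lambda)/q).$$

The function $\phi^1$ is convex, negative at 0 and positive for large $g$, so it has a single zero $g^*$. An optimal rule continues when $g$ times the likelihood ratio of $Q$ to $P$ exceeds $g^*$. It stops when this product is below $g^*$, and may do either at equality.

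From now on $\lambda$ is small and transcendental, and $p=2\lambda^2$. Put

$$\ell=\log(\lambda/p),\qquad \ell'=\log\{q/(1-\lambda)\}.$$

A *node* $u=(i,j)$ records $i$ successes and $j$ failures. Write $|u|=i+j$ and $L(u)=e^{i\ell-j\ell'}$. Let $O=(0,0)$, $D=(0,1)$ and $D'=(0,2)$. Set $g_0=g^*/L(D)$, and abbreviate $\phi(g_0L(u))$ to $\phi(u)$.

Call $u$ *live* if $L(u)>L(D)$ and *dead* if $L(u)<L(D)$. Since $\lambda$ is transcendental, every node except $D$ is one or the other. Let $\tau_u$ be the time taken from $u$ to reach a node which is not live, and let $b(u)=E_P\tau_u$.

One optimal rule from $D$ is to pull once and then continue while live. Its gain, the first term in (2), equals its cost, which is

$$G=(\lambda-p)\{1+p\,b(1,1)\}.$$

The only freedom in an optimal rule from $u$ is the probability $z$ of continuing at $D$. The gain of such a rule is

$$\phi(u)+(\lambda-p)b(u)+d(u)zG, \tag{3}$$

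where $d(O)=q$, $d(D)=1$ and $d(u)=0$ otherwise. Define

$$c(u)=\lambda|u|+\frac{\phi(u)}{1-\lambda}+(\lambda-p)b(u)+d(u)G.$$

**LEMMA 1.** *For small enough $\lambda$ there is a $\sigma>0$ such that:*

(i) *$c(u)>\sigma$ for every node containing a success;*

(ii) *the values $A_0,\dots,A_4$ of $\sigma-c(u)-c(v)$ at the pairs*

$$(O,O),\quad(D,O),\quad(D,D),\quad(D',D),\quad(D',D') \tag{4}$$

*are positive, with $A_0<qA_1$ and $A_j>qA_{j+1}$ for $j=1,2,3$.*

**PROOF.** Let $\lambda\to0$. Under $P$ the drift of $\log L$ is $-I$, where $I=q\ell'-p\ell=\lambda+O(\lambda^2\ell)$. For live $u$, Wald's identity gives

$$0\le I\,b(u)-\log\{L(u)/L(D)\}\le\ell'.$$

Hence $\lambda b(1,0)$ and $\lambda b(1,1)$ are both $\ell+o(1)$. Since $b(O)=1+p\,b(1,0)$, both $G$ and $(\lambda-p)b(O)$ equal $\lambda+p\{\ell-1+o(1)\}$.

Using the rule from $D$ at $g_0$, and the inequality $g^*Q(\tau_O=\infty)\le(\lambda-p)b(O)$, we get

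$$(g_0/g^*-1)G\le\phi(O)\le(g_0/g^*-1)(\lambda-p)b(O).$$

As $g_0/g^*-1\sim\lambda$, this gives $\phi(O)\sim\lambda^2=p/2$. Also $c(D)=\lambda+G$ and $c(D')=2\lambda$. Therefore

$$w=c(O)-c(D)=p\{\ell-\tfrac12+o(1)\},\qquad w'=c(D)-c(D')=p\{\ell-1+o(1)\},$$

so that $w>w'>0$. Take $s=w/p+w/2$ and $\sigma=s+2c(D)$. The numbers $A_j$ are

$$s-2w,\quad s-w,\quad s,\quad s+w',\quad s+2w'.$$

Thus $qA_1-A_0=A_1-qA_2=pw/2>0$. The other two inequalities in (ii) follow from $ps>w>w'$.

A node which contains a success and is not live has at least $\ell/\ell'$ failures. Since $\ell'\le(\lambda-p)/(1-\lambda)$, every $u$ containing a success satisfies

$$c(u)\ge(\lambda-p)\{|u|+b(u)\}\ge(1-\lambda)\ell=\ell-o(1).$$

But $\sigma=\ell-\frac12+o(1)$, which proves (i). □

Fix such $\lambda$ and $\sigma$. Let $\Phi_m(u)$ be the value of $m$ pulls shared between the standard arm and a twin at node $u$. Let $\Phi^1_m(u)$ be the value when the twin must be pulled first. These are the suprema of $E(\theta-\lambda)T$ over $0\le T\le m$ and $1\le T\le m$.

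Put $e(u)=E\{(\theta-\lambda)^+\mid u\}$ and $J=[\lambda+1/n,\lambda+2/n]$. For fixed $u$ and large $n$ the posterior density $\pi_u$ is log-concave and concentrates exponentially fast at $p$. At points tending to $\lambda$ its logarithmic derivative is asymptotic to $-n(\lambda-p)/\{\lambda(1-\lambda)\}$. It follows that

$$e(u)\asymp\pi_u(\lambda)/n^2,\qquad \Pr(\theta\in J\mid u)\asymp n\,e(u),\qquad e(u)/e(O)\to L(u). \tag{5}$$

Moreover $-\log e(u)\asymp n$, and the density $(\theta-\lambda)^+\pi_u(\theta)/e(u)$ concentrates at $\lambda$.

**LEMMA 2.** *Let $n\to\infty$ and $m\,e(u)\to g\in(0,\infty)$. Then $\Phi_m(u)\to\phi(g)$ and $\Phi_m^1(u)\to\phi^1(g)$.*

*Suppose also that $T=T_n\le m$ converges to $\tau$ and that $E(\theta-\lambda)T\to\phi(g)$. Then $\tau$ is optimal in (2), the gain of $T$ tends to $gQ(\tau=\infty)$, and*

$$\lim_{M\to\infty}\limsup_n\left[E(\lambda-\theta)^+(T-M)^+ +\Pr(M<T\le m/2\mid\theta\in J)\right]=0. \tag{6}$$

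**PROOF.** For any $T\le m$,

$$
\begin{aligned}
&E(\theta-\lambda)T+E(\lambda-\theta)^+(T-M)^+ +\tfrac m2E[(\theta-\lambda)^+;M<T\le m/2]\\
&\qquad\le Me(u)+mE[(\theta-\lambda)^+;T>M]-E(\lambda-\theta)^+\min(T,M).
\end{aligned}\tag{7}
$$

If $T\to\tau$, the right side tends to $gQ(\tau>M)-(\lambda-p)E_P\min(\tau,M)$. As $M\to\infty$ this decreases to the value of $\tau$ in (2). By compactness, $\limsup\Phi_m(u)\le\phi(g)$.

For the lower bound we may suppose $g>g^*$. Let $\tau^*$ be the optimal rule which stops at equality, and let $B=\lceil n^4\rceil$. Follow $\tau^*$ for at most $B$ pulls. If it has not stopped and the proportion of successes is at least $\lambda$, keep the twin to the end.

The cost of the first stage tends to $(\lambda-p)E_P\tau^*$. Indeed $\tau^*$ has uniformly geometric tails for $\theta$ near $p$, and other values of $\theta$ have exponentially small probability. Since $P_\theta(\tau^*=\infty)$ increases with $\theta$, Hoeffding's inequality shows that the second stage yields at least

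$$(m-B)\left[e(u)Q(\tau^*=\infty)-E\{|\theta-\lambda|e^{-2B(\theta-\lambda)^2}\}\right].$$

Splitting at $|\theta-\lambda|=1/n$ bounds the last expectation by $O(e(u)/n^2)+e^{-2n^2}$. Thus $\Phi_m(u)\to\phi(g)$. Conditioning on the first outcome gives the limit of $\Phi^1_m(u)$.

If $E(\theta-\lambda)T\to\phi(g)$, then (7) forces $\tau$ to be optimal. It also forces the two nonnegative terms on the left of (7) to vanish in the double limit, which by (5) gives (6). The cost of $T$ therefore converges to that of $\tau$, and hence so does the gain. □

We shall use the following observation. If an optimal policy has a positive chance of pulling an arm whose posterior mean exceeds $\lambda$, then an extra pull strictly increases the value. This is because posterior means are martingales, so with positive probability one of them exceeds $\lambda$ at the end. The observation applies whenever the value is positive, and also to $\Phi^1_m(D)$ whenever that is nonnegative.

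Fix an integer $t^*$, to be specified later. As $n$ increases, $e(O)$ decreases continuously to 0. By Lemma 2, for large $N$ the quantity $\Phi^1_{N-t^*}(D)$ is positive when $Ne(O)=2g_0$ and negative when $Ne(O)=g_0/2$. Choose $n=n(N)$ in between so that it is zero. Lemma 2 then gives $Ne(O)\to g_0$. By the observation above,

$$\Phi^1_{N-t}(D)\text{ has the sign of }t^*-t. \tag{8}$$

An extra pull adds at most $e(D)$, so $\Phi_N(D)=O(1/N)$.

Let $U_m(u,v)$ be the value with the standard arm and both twins. For fixed $t,u,v$ and $m=N-t$,

$$U_m(u,v)\le\Phi_m(u)+\Phi_m(v),\qquad U_m(u,v)\to\phi(u)+\phi(v). \tag{9}$$

To obtain the limit, run the first stages of the two rules constructed in Lemma 2. Keep the first twin if it qualifies, and otherwise the second if it qualifies. The first qualifies with probability tending to 0, independently of the second.

Let the lottery arm have $\theta=1$ with probability $\rho$. Against the standard arm alone, pulling it after $t$ pulls is worth

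$$r_t=\rho(N-t)(1-\lambda)-(1-\rho)\lambda.$$

Choose $\rho$ so that $r_0=\sigma/N$. Then $N\rho\to\lambda/(1-\lambda)$ and $Nr_t\to\sigma-\lambda t$. Let $V_m$ be the value with all four arms, the lottery arm being unused. Let $X_m$ be the value if that arm is pulled at once. Then

$$X_m=r_t+(1-\rho)U_{m-1},\qquad U_m\le V_m\le U_m+r_t^+. \tag{10}$$

By (9) and (10), the second part of Lemma 2 applies, along subsequences, to each twin under any policy optimal for $U$ or $V$.

**LEMMA 3.** *Fix $t,u,v$, and let $N$ be large. After $t$ pulls, with the twins at $u$ and $v$, no policy optimal for $U$ or $V$ pulls:*

(i) *the standard arm, if a twin is live, or if a twin is at $D$ and $t<t^*$;*

(ii) *a dead twin;*

(iii) *a twin at $D$, if the other twin is live.*

**PROOF.** In (i) the value is positive, so giving up a pull strictly reduces it. In (ii), pulling the dead twin $u$ yields at most $\Phi^1_m(u)+\Phi_m(v)+r_t^+$. This is eventually less than $\Phi_m(v)$.

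For (iii) we first show that, for live $u$ and $v$,

$$N\delta\to\infty,\qquad\text{where }\delta=\Phi_m(u)+\Phi_m(v)-U_m(u,v). \tag{11}$$

Suppose $N\delta$ is bounded along a subsequence. Let $T_1,T_2$ be the numbers of pulls of the twins under a policy optimal for $U$. Conditionally on $\theta_2$, the variable $T_1$ is still a randomized stopping time. Its conditional shortfall from $\Phi_m(u)$ is therefore nonnegative, with mean at most $\delta$. Given $\theta_2\in J$, the shortfall is at most $\delta/\Pr(\theta_2\in J)$, which is $O(1/n)$ by (5). So Lemma 2 applies to $T_1$ given $\theta_2\in J$, and likewise to $T_2$ given $\theta_1\in J$.

Now condition on both parameters lying in $J$. The limiting rules never stop at live nodes. Hence, for every $M$, the probability that both $T_i$ exceed $M$ has lower limit at least $Q(\tau_u=\infty)Q(\tau_v=\infty)>0$. By (6), both exceed $m/2$ with positive probability. This is impossible, and (11) follows.

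A success at $D$ leads to the live node $(1,1)$, and its probability tends to $p$. By (10), pulling a twin at $D$ thus yields at most

$$\Phi^1_m(D)+\Phi_m(v)+r_t^+-\{p+o(1)\}\delta,$$

where $\delta$ refers to $(1,1)$, $v$ and $m-1$. The first and third terms are at most $O(1/N)$. By (11) the total is eventually less than $\Phi_m(v)$. □

**LEMMA 4.** *If $t^*$ is large enough, then for all large $N$ every optimal policy begins with a twin. If that pull fails, it pulls the lottery arm next. If that pull succeeds, it never pulls the lottery arm.*

**PROOF.** Fix an integer $t_1>\max(4,\sigma/\lambda)$. For large $N$ and $t\ge t_1$ we have $r_t<0$, so $X_m<U_m$. Only the finitely many states with $|u|+|v|\le t<t_1$ remain. At these we estimate $U_m-U_{m-1}$.

This difference is at most the expected reward from the last pull of an optimal policy for $m$ pulls. That pull goes to a twin only if its posterior mean is at least $\lambda$, which for fixed $M$ and large $n$ requires $T_i>M$. Hence

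$$U_m-U_{m-1}\le\sum_{i=1}^2E[(\theta_i-\lambda)^+;T_i>M].$$

Conversely, follow an optimal policy for $m-1$ pulls. Then pull twin $i$ with probability $(T_i-M)^+/(m-1)$, and otherwise pull the standard arm. This gives

$$U_m-U_{m-1}\ge\frac1{m-1}\sum_{i=1}^2E(\theta_i-\lambda)(T_i-M)^+.$$

Multiply by $N$, let $N\to\infty$ along subsequences, and then let $M\to\infty$. By Lemma 2 each bound becomes a sum of two gains of the form (3).

By Lemma 3(i) and (ii), a twin at $D$ is pulled unless the other twin occupies the time up to $t^*$ without dying. The limiting probability of this tends to 0 as $t^*\to\infty$, so the values of $z$ in (3) tend to 1. Thus, given $\varepsilon>0$, for large $t^*$ and then large $N$, (10) gives

$$\left|N(X_m-U_m)-\{\sigma-c(u)-c(v)-\lambda(t-|u|-|v|)\}\right|<\varepsilon. \tag{12}$$

Take $\varepsilon$ small. By Lemma 1(i), $X<U$ at every state following a success of a twin. At such states $V=U$, and the lottery arm is never pulled.

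If the twins only fail and the lottery arm is unused, Lemma 3 confines play to the sequence (4), up to symmetry. At each of its first four states the only alternative to the lottery arm is the twin pull which is optimal for $U$. Therefore

$$V-U=\max\{X-U,\ \Pr(\text{failure})\,(V-U)_{\text{next state}}\}.$$

At the last state $V-U=(X-U)^+$. The failure probabilities tend to $q$. By (12) and Lemma 1(ii), the lottery arm is strictly inferior at $(O,O)$ and strictly superior at $(D,O)$. □

**PROOF OF THEOREM 2.** The time $\tau_O$ is $P$-almost surely finite and is unbounded. We may therefore choose $t^*\ge4$, large enough for Lemma 4, with

$$P(\tau_O=t^*-1)>0.$$

Number the twins so that twin 1 is pulled first. Along a convergent subsequence of optimal policies, let $z_i$ be the limiting probability that twin $i$ is pulled again, given that its first outcome is a failure.

If twin 1 fails, the lottery arm is pulled, and fails with probability tending to 1. Twin 2 is then pulled until it is not live. If it dies after $\tau$ pulls, the decision on twin 1 comes at time $2+\tau$. By (8), for every sequence of optimal policies,

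$$z_1\le P(\tau_O\le t^*-2). \tag{13}$$

Now suppose the first outcome of twin 2 is a failure. If twin 1 also begins with a failure, both are at $D$ at time 3, and by symmetry it is optimal to pull twin 2. If twin 1 begins with a success and dies after $\tau$ pulls, the lottery arm is not used. The decision on twin 2 then comes at time $1+\tau$. By (8), some sequence of optimal policies has

$$z_2\ge P(\tau_O\le t^*-1). \tag{14}$$

The bound in (14) exceeds that in (13) by a positive constant.

Next perturb one twin. Multiply its prior density by $e^{\eta\psi(\theta)}$ and renormalize, where

$$\psi(\theta)=-p\log\theta-q\log(1-\theta)\quad\text{or}\quad\psi(\theta)=\log\theta-2\log(1-\theta).$$

Its state becomes $(p(n-\eta),n-\eta)$ or $(pn+\eta,n-\eta)$. For $\eta>0$ these are the two cases of the theorem. In both, $\Delta=\psi(\lambda)-\psi(p)>0$.

For a fixed policy, the derivative of the payoff at $\eta=0$ when twin $i$ is perturbed is

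$$S_i=E\Big[\chi\sum_j(\theta_j-\lambda)T_j\Big],\qquad \chi=\psi(\theta_i)-E\psi(\theta_i),$$

where the sum is over the twins and the lottery arm. We evaluate its limit for optimal policies, noting that $E|\chi|\to0$.

*The gain of twin $i$.* Since $NE[|\chi-\Delta|(\theta_i-\lambda)^+]\to0$, this term is $\Delta$ times the gain of twin $i$, plus $o(1)$.

*The other gains.* By independence each term is at most $E|\chi|\cdot NE(\theta_j-\lambda)^+$ in absolute value, which tends to 0.

*The costs.* The lottery arm is pulled at most once if its parameter is 0, so its term is $o(1)$. For either twin $j$ the term is bounded by

$$ME|\chi|+KE(\lambda-\theta_j)^+(T_j-M)^+ +NE[|\chi|;|\chi|>K].$$

For a large fixed $K$ the last expression tends to 0. This is because $N=e^{O(n)}$, while near 0 and 1 the prior density decays at an arbitrarily large exponential rate in $n$. By (6) the whole term tends to 0.

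Hence, by (3),

$$S_i\to\Delta\{\phi(O)+(\lambda-p)b(O)+qz_iG\}.$$

It follows from (13) and (14) that $\max S_2>\max S_1$ for all large $N$. Here the maxima are over optimal policies beginning with twin 1.

Fix such an $N$. There are finitely many nonrandomized policies, each with a payoff smooth in $\eta$. As $\eta\downarrow0$, the best payoff starting with the improved twin is $V_N+\eta\max S_1+o(\eta)$. The best payoff starting with the other twin is $V_N+\eta\max S_2+o(\eta)$. Starting with either remaining arm is strictly suboptimal at $\eta=0$, by Lemma 4. So for small $\eta>0$ the unimproved twin is the only optimal first pull.

Finally, add $k-4$ arms which always fail. These, the standard arm and the lottery arm all have priors which are weak limits of beta distributions. The payoff of each policy is continuous in the first $N$ moments of the priors. Sufficiently close beta approximations therefore preserve the strict inequalities. □

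*Note.* The proof gives no numerical value for $N_0$, and the two priors differ only slightly. It shows that discarding dominated arms is not an exact reduction of the finite-horizon problem. It does not show that the resulting loss is large.

## 3. Sampling processes with arbitrary priors

We now return to the index (1). Suppose $\theta$ ranges over an interval and that the following conditions hold.

1. The observations are real, with positive densities $f(x\mid\theta)$ on a common support.
2. The ratio $f(x'\mid\theta)/f(x\mid\theta)$ is nondecreasing in $\theta$ when $x<x'$.
3. The expected reward $h(\theta)$ is strictly increasing.

For a positive function $L$, let $\Pi_L$ be the distribution proportional to $L\,d\Pi$. Only proper distributions under which $h$ is integrable are considered. Call $L$ *unimodal* if every set $\{L\ge\kappa\}$ is an interval.

**THEOREM 3.** *Under conditions 1–3, the implication*

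$$\nu^1(\Pi_L)\le\nu^1(\Pi)\quad\Longrightarrow\quad\nu(\Pi_L)\le\nu(\Pi)$$

*holds for every prior $\Pi$ if and only if $L$ is unimodal.*

The proof rests on an inequality for weighted means. Unimodal density ratios were used to compare variability by Whitt (1985). The case of an indicator weight is the mean residual life comparison of Belzunce, Martínez-Riquelme and Ruiz (2013). Ekström and Wang (2021) use a related argument in sequential testing.

**LEMMA 5.** *Let $h$ be nondecreasing, $L$ unimodal and $\int h\,d\Pi_L\le\int h\,d\Pi$. For every bounded, positive, nondecreasing $W$,*

$$\frac{\int hW\,d\Pi_L}{\int W\,d\Pi_L}\le\frac{\int hW\,d\Pi}{\int W\,d\Pi}.$$

**PROOF.** We may suppose that $\int L\,d\Pi=1$ and that $h$ is not almost surely constant. Let $c$ be the right side, and let $\mu_L\le\mu$ be the two means of $h$. Since $h$ and $W$ both increase, $c\ge\mu$. Put

$$\kappa=\int(h-c)^+L\,d\Pi\Big/\int(h-c)^+\,d\Pi.$$

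The signs of $L-1$ occur in the order $-,+,-$. So $\Pi_L(h>t)-\Pi(h>t)$ is first nonnegative and then nonpositive. Its integral over all $t$ is $\mu_L-\mu\le0$, and hence its integral over $t>c$ is nonpositive. Thus $\kappa\le1$, and

$$\int(L-\kappa)(h-c)^+d\Pi=0,\qquad \int(L-\kappa)(c-h)^+d\Pi=(c-\mu_L)-\kappa(c-\mu)\ge0.$$

The interval $\{L\ge\kappa\}$ therefore meets both $\{h<c\}$ and $\{h>c\}$. On each of these sets $(L-\kappa)(h-c)$ has a nonpositive integral and changes sign at most once, from $+$ to $-$. Multiplication by $W$ leaves both integrals nonpositive. Hence

$$\int(h-c)WL\,d\Pi\le\kappa\int(h-c)W\,d\Pi=0.\qquad\square$$

**PROOF OF THEOREM 3.** Let $L$ be unimodal and $c<\nu(\Pi_L)$. For some $T$ there is a stopping time $1\le\tau\le T$ with $\int(h-c)W_\tau\,d\Pi_L>0$. The best such time continues at $t\ge1$ in state $\Gamma$ when $C_t(\Gamma)>0$, where $C_T=0$ and

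$$C_t(\Gamma)=a^t\int(h-c)\,d\Gamma+E\,C_{t+1}(\Gamma_X)^+.$$

Here $\Gamma_X$ is the posterior after the observation $X$. In the likelihood ratio order, $\Gamma_x$ increases with both $x$ and $\Gamma$. Also $X$ is stochastically increasing in $\theta$. By backward induction $C_t$ is nondecreasing in that order. The events $\{\tau>t\}$ are therefore increasing in the observations, and $W_\tau$ is nondecreasing. Lemma 5 now gives $\nu(\Pi)>c$.

If $L$ is not unimodal, choose $\theta_1<\theta_2<\theta_3$ with $L(\theta_2)<\min\{L(\theta_1),L(\theta_3)\}$. The covariance of $L$ and $h$ is negative for priors on the first two points and positive for priors on the last two. It thus vanishes for some $\Pi$ charging all three. Then $\Pi_L$ has the same mean as $\Pi$ and less mass at $\theta_2$.

Let $c=\nu(\Pi)$. We have $c>\nu^1(\Pi)$, as is seen by taking a second observation exactly when the first raises the mean. The preceding construction and compactness give a nondecreasing limit $W$ of functions $W_\tau$ with $\int(h-c)W\,d\Pi=0$. This $W$ cannot be constant. The second divided difference of $(h-c)W$ with respect to $h$ is

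$$\frac1{h_3-h_1}\left\{(h_3-c)\frac{W_3-W_2}{h_3-h_2}+(c-h_1)\frac{W_2-W_1}{h_2-h_1}\right\}>0.$$

Therefore $\int(h-c)W\,d\Pi_L>0$, and $\nu(\Pi_L)>\nu(\Pi)$. □

**EXAMPLE 1** (Exponential and location families). Start a one-parameter exponential family from any prior. Two posteriors based on $n\ge n'$ observations have a density ratio which is log-concave in the natural parameter. At equal expected rewards, the learning component is therefore nonincreasing in the number of observations.

A location family with a positive log-concave density, such as the logistic, also satisfies conditions 1–3 and has unimodal likelihoods. For any prior, a run of observations which does not raise the mean cannot raise the index. No sufficient statistic is needed.

**EXAMPLE 2** (Target processes). Let $r(\theta)>0$ be the probability that an observation exceeds a target, at which point sampling ends. The index is the supremum of $\int H_\tau\,d\Pi\big/\int E_\theta\tau\,d\Pi$. Here $H_\tau(\theta)=r(\theta)E_\theta\tau$ is the probability of reaching the target.

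The learning component need not decrease with the amount of information. Take normal observations with unit variance, target 0, and a normal prior with variance $1/n$. Adjust the prior mean to keep $\int r\,d\Pi=r_0<\frac12$. An observation just below 0 raises the expected value of $r$, so $\nu>r_0$ for every $n$.

As $n\to0$, however, $r(\theta)$ converges in law to a Bernoulli variable. Since $1\le E_\theta\tau\le1/r$, for $r_0<c<1$ we have

$$\limsup_{n\to0}\ \sup_\tau\int(r-c)E_\theta\tau\,d\Pi\le r_0(1-c)-(1-r_0)c<0.$$

Hence $\nu-r_0\to0$.

Monotonicity is restored if arms are matched by their expected times to reach the target. Under conditions 1 and 2, for unimodal $L$,

$$\int r^{-1}d\Pi\le\int r^{-1}d\Pi_L<\infty\quad\Longrightarrow\quad\nu(\Pi_L)\le\nu(\Pi).$$

Indeed, reaching the target is worth at least as much as any continuation. The same backward induction therefore makes $H_\tau$ nondecreasing for optimal bounded $\tau$. The ratio defining the index has negative reciprocal $\int hH_\tau\,d\Pi/\int H_\tau\,d\Pi$, with $h=-1/r$, and Lemma 5 applies.

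## 4. The remaining conjecture

Theorem 2 does not settle the cases of two and three arms. Its mechanism is unavailable with two. Fix the outcomes on two arms, and follow the same state-dependent optimal rule after each possible first pull. The two paths of pull counts cannot cross, since they coincide once they meet. Going second therefore never earns an arm an extra pull, whereas (13) and (14) show that with four arms it can. Any proof of Berry's two-armed conjecture must use some property which fails when more arms are present.
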